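# Uniform and sharp convergence rates of monotone multigrid methods for Signorini's problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove convergence rates of monotone multigrid methods for Signorini's problem in linear elasticity on uniformly refined simplicial grids in 2 and 3 space dimensions. A modification of the truncated method of Kornhuber and Krause reduces the energy error in every step by a factor that is independent of the meshsize $h$, the load, the obstacle and the normal directions. It has optimal complexity and requires no non-degeneracy. The original V-cycle does not have this property. For non-degenerate problems with Lipschitz normals that vary on a fixed patch of the contact zone, its asymptotic contraction number in the energy norm is $1-\Theta(h^{1/3})$.

## 1 Introduction

Frictionless contact of an elastic body with a rigid foundation leads to a quadratic minimization problem with one inequality constraint at each node of the potential contact boundary [8]. The constraint acts in the normal direction, which in general changes from node to node. This feature separates Signorini's problem from scalar obstacle problems and is a major difficulty for multigrid methods.

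Active set iterations for such problems are observed to need more steps on finer meshes [13]. Multigrid Newton methods have been analyzed after regularization [17]. Schöberl [15] obtained mesh-independent convergence and optimal complexity for a projection method based on domain decomposition, provided that the contact nodes are few compared with the interior nodes. For graph Laplacians with bound constraints, a randomized solver of nearly linear complexity is known [3].

Monotone multigrid methods [6, 9, 11] minimize the energy directly, and their convergence rates have been studied mainly for scalar obstacles. Global bounds are due to Tai [16] and Badea [1]. Badea's bound is $1-c|\log h|^{-3}$ in two dimensions and $1-ch|\log h|^{-1}$ in three. Park [14] recently derived sharp bounds for several such methods, which again depend on the mesh.

Kornhuber and Krause [10] introduced truncated coarse grid spaces for spatially varying normals (see [19] for several bodies). Their main result [10, Theorem 3] states that the method converges globally and, for non-degenerate problems, eventually becomes a linear subspace correction method. It contains no rate. The experiments in [10] suggested mesh-independent asymptotic rates, and the analysis was left open.

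In this paper we turn both assertions into quantitative ones. As in [10, Sect. 4], the grids are uniformly refined and the body is clamped on part of its boundary.

- We keep the truncated spaces, but use cycle index three, a damping step and additional relaxation of the normal displacements. The resulting method contracts the energy error **from the first step on, at a uniform rate and with optimal complexity**. The normals may be arbitrary unit vectors. The exact coincidence set is found after logarithmically many steps, even for degenerate problems. For non-degenerate problems the method then reduces to linear subspace correction for the splitting of [10] (Theorem 1).
- Some modification is necessary. For non-degenerate problems, the original V-cycle has asymptotic contraction number at most $1-ch^{1/2}$, and at most $1-ch^{1/3}$ for Lipschitz normals (Theorem 2). **The exponent $1/3$ is sharp** whenever the normal varies on a fixed patch of the contact zone (Theorem 3). Thus the mesh independence suggested in [10] fails, even in two dimensions.

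To our knowledge these are the first rates for monotone multigrid with varying normals. The operation count in Theorem 1 has the same order as in [15]. The idea of spending cheap extra iterations on the contact nodes is taken from there. What is new is that a monotone multigrid cycle attains this order and keeps the asymptotic structure of [10]. Damping by line search is familiar from [6]. Our detection of the coincidence set follows the ideas of active constraint identification [5] and safe screening [4].

Sections 2 and 3 contain the discrete problem and the basic estimates. The uniform rate is proved in Sect. 4 and the operation count in Sect. 5. Sections 6 and 7 give upper and lower bounds for the original method. We report no numerical experiments.

## 2 Signorini's problem

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a polygonal or polyhedral Lipschitz domain. Let $\mathcal T_0,\dots,\mathcal T_J$, $J\ge1$, be nested, shape regular simplicial partitions obtained by uniform refinement. The elements of $\mathcal T_k$ have diameters comparable to $h_k=2^{-k}$, and we write $h=h_J$. The body is clamped on a nonempty union $\Gamma_D$ of closed boundary faces of $\mathcal T_0$. On $H=\{v\in H^1(\Omega)^d\mid v|_{\Gamma_D}=0\}$ we consider the energy

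$$\mathcal J(v)=\tfrac12a(v,v)-f(v),\qquad a(v,w)=\int_\Omega\sigma(v):\varepsilon(w)\,dx,$$

where $f$ is a bounded linear functional and Hooke's tensor is bounded, symmetric and uniformly positive definite.

We use only two properties of the symmetric form $a$. By Korn's inequality, $\|v\|=a(v,v)^{1/2}$ is equivalent to the $H^1$ norm. Moreover, $a(v,w)=0$ if the supports of $v$ and $w$ meet in a null set. Curved bodies are therefore covered after a bi-Lipschitz change of variables.

Let $\mathcal N_k$ be the vertices of $\mathcal T_k$ outside $\Gamma_D$, and let $n_k=\#\mathcal N_k$. The scalar nodal basis functions are $\lambda_p^{(k)}$, and $\mathcal S_k\subset H$ is the space of piecewise linear displacements. At each node $q$ of a set $\mathcal N_\Gamma\subset\mathcal N_J\cap\partial\Omega$ we are given a unit vector $\mathbf n(q)$ and a gap $g(q)\in\mathbb R$. The discrete solution $u_J$ minimizes $\mathcal J$ over

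$$\mathcal K_J=\{v\in\mathcal S_J\mid v(q)\cdot\mathbf n(q)\le g(q)\ \ \forall q\in\mathcal N_\Gamma\}.$$

With the residual $r(x;v)=f(v)-a(x,v)$ we have $\mathcal J(x+v)=\mathcal J(x)-r(x;v)+\frac12\|v\|^2$. Hence, if $x'$ minimizes $\mathcal J$ on a convex set containing $x$, then

$$\mathcal J(x)-\mathcal J(x')\ge\tfrac12\|x-x'\|^2. \tag{1}$$

In particular, the *energy error* $\Delta(x)=\mathcal J(x)-\mathcal J(u_J)$ of $x\in\mathcal K_J$ is at least $\frac12\|x-u_J\|^2$.

The coincidence set of $x$ is $\mathcal N^\bullet(x)=\{q\in\mathcal N_\Gamma\mid x(q)\cdot\mathbf n(q)=g(q)\}$. With $\min\emptyset=\infty$, we put

$$g_*=\min_{q\in\mathcal N_\Gamma\setminus\mathcal N^\bullet(u_J)}\big(g(q)-u_J(q)\cdot\mathbf n(q)\big)>0,\qquad \mu_*=\min_{q\in\mathcal N^\bullet(u_J)}r\big(u_J;\lambda_q^{(J)}\mathbf n(q)\big)\ge0 .$$

The problem is *non-degenerate* if $\mu_*>0$.

Unless stated otherwise, the constants $c,C>0$ and those hidden in $\lesssim$ and $\simeq$ depend only on $\Omega$, $\Gamma_D$, $\mathcal T_0$, the shape regularity and the bounds for Hooke's tensor. They never depend on $J$, $f$, $g$ or $\mathcal N_\Gamma$.

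Let $\|\cdot\|_0$ denote the $L^2$ norm. For $w\in\mathcal S_k$ we have the standard estimates

$$\|w\|^2\lesssim h_k^{-2}\|w\|_0^2\simeq h_k^{d-2}\sum_p|w(p)|^2,\qquad \|w\|_{0,\partial\Omega}^2\simeq h_k^{d-1}\sum_{p\in\partial\Omega}|w(p)|^2 . \tag{2}$$

The $L^2$ projections $Q_k$ onto $\mathcal S_k$, with $Q_{-1}=0$, satisfy [2, 12]

$$\sum_{k=0}^Jh_k^{-2}\|(Q_k-Q_{k-1})v\|_0^2\lesssim\|v\|^2,\qquad \|Q_kv\|+h_k^{-1}\|v-Q_kv\|_0\lesssim\|v\|\qquad\forall v\in\mathcal S_J. \tag{3}$$

## 3 Extended relaxations

Given any set $\mathcal C\subset\mathcal N_\Gamma$, we define the normal part and the truncation of $v\in\mathcal S_J$ by

$$Zv=\sum_{q\in\mathcal C}\big(v(q)\cdot\mathbf n(q)\big)\lambda_q^{(J)}\mathbf n(q),\qquad Tv=v-Zv .$$

The space $\mathcal S^\circ=T\mathcal S_J$ has the splitting

$$\mathcal S^\circ=\sum_{k=0}^J\sum_{p\in\mathcal N_k}V_p^{(k)},\qquad V_p^{(k)}=\{T(\lambda_p^{(k)}\xi)\mid\xi\in\mathbb R^d\}. \tag{4}$$

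By [10, Lemma 2], this is the splitting (42) of [10] if $\mathcal C=\mathcal N^\bullet(u_J)$. Functions in $V_p^{(k)}$ are supported in $\operatorname{supp}\lambda_p^{(k)}$. Thus each of these spaces is $a$-orthogonal to all but boundedly many spaces of the same level. We refer to this as *bounded overlap*.

For $w\in\mathcal S_k$ let

$$|w|_k^2=\sum_{p\in\mathcal N_k}\big\|T(\lambda_p^{(k)}w(p))\big\|^2,\qquad m_k(w)=h^{d-2}\sum_{q\in\mathcal C}\sum_{p\in\mathcal N_k}\lambda_p^{(k)}(q)\big(w(p)\cdot\mathbf n(q)\big)^2 .$$

The weights

$$\kappa_p=h^{d-2}\sum_{q\in\mathcal C}\lambda_p^{(k)}(q)\lesssim h_k^{d-1}/h \tag{5}$$

vanish unless $p\in\partial\Omega$.

**Lemma 1.** *For all $w\in\mathcal S_k$,*

$$\|Zw\|^2\lesssim m_J(w)\le\dots\le m_k(w)\lesssim h^{-1}\|w\|_{0,\partial\Omega}^2\lesssim2^{J-k}h_k^{-2}\|w\|_0^2, \tag{6}$$

$$\|Tw\|^2\lesssim|w|_k^2\lesssim h_k^{-2}\|w\|_0^2+m_k(w). \tag{7}$$

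*Proof.* The first and the last two estimates in (6) follow from (2) and (5). For $w\in\mathcal S_{j-1}$ and $p\in\mathcal N_j$, convexity gives

$$(w(p)\cdot\mathbf n(q))^2\le\sum_{p'}\lambda_{p'}^{(j-1)}(p)\,(w(p')\cdot\mathbf n(q))^2 .$$

Since $\sum_p\lambda_p^{(j)}(q)\lambda_{p'}^{(j-1)}(p)=\lambda_{p'}^{(j-1)}(q)$, we get $m_j(w)\le m_{j-1}(w)$.

The first estimate in (7) is bounded overlap. For the second, we sum

$$\|T(\lambda_p^{(k)}w(p))\|^2\lesssim h_k^{d-2}|w(p)|^2+m_J(\lambda_p^{(k)}w(p))$$

over $p$ and use $\lambda_p^{(k)}(q)^2\le\lambda_p^{(k)}(q)$. $\square$

Let $\mathcal K_{\mathcal C}\supset\mathcal K_J$ be defined by the constraints at the nodes of $\mathcal C$ only. We use two kinds of relaxation, each in a fixed but arbitrary order of the nodes.

- A *sweep on level $k$* minimizes $\mathcal J$ successively in the directions $V_p^{(k)}$, $p\in\mathcal N_k$, without constraints.
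- A *contact sweep* minimizes $\mathcal J$ successively in the directions $\lambda_q^{(J)}\mathbf n(q)$, $q\in\mathcal C$, subject to the constraint at $q$.

Both map $\mathcal K_{\mathcal C}$ into itself.

**Lemma 2.** *Let $x'$ be obtained from $x$ by one sweep, where $x\in\mathcal K_{\mathcal C}$ in the case of a contact sweep. Let $\delta=\mathcal J(x)-\mathcal J(x')$. Then $\|x'-x\|\lesssim\delta^{1/2}$. For a sweep on level $k$,*

$$|r(x';Tw)|\lesssim\delta^{1/2}|w|_k\qquad\forall w\in\mathcal S_k. \tag{8}$$

*For a contact sweep,*

$$r(x';Z(y-x'))\lesssim\delta^{1/2}m_J(y-x')^{1/2}\qquad\forall y\in\mathcal K_{\mathcal C}. \tag{9}$$

*Proof.* By (1), the local corrections satisfy $\sum_p\|c_p\|^2\le2\delta$. The first assertion follows from bounded overlap.

Let $x^p$ be the iterate just after the correction at $p$. In a sweep on level $k$, put $v_p=T(\lambda_p^{(k)}w(p))$. Then $r(x^p;v_p)=0$. In a contact sweep, let $v_p$ be the term of $Z(y-x')$ belonging to $p$. Since $x'(p)=x^p(p)$, the function $x^p+v_p$ satisfies the constraint at $p$, so that $r(x^p;v_p)\le0$. In both cases

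$$r(x';v_p)\le\sum_{p'\text{ after }p}|a(c_{p'},v_p)| .$$

Summation over $p$, bounded overlap and the Cauchy–Schwarz inequality yield (9), and also (8) after considering $\pm w$. $\square$

We now choose $\mathcal C$ so large that the remaining constraints can be ignored. Let $\mathcal M_J$ be the projected block Gauß–Seidel relaxation. It minimizes $\mathcal J$ successively with respect to each nodal vector, subject to the constraint at that node, and it maps $\mathcal S_J$ into $\mathcal K_J$.

For $\bar u\in\mathcal K_J$ write $r(\bar u;v)=\sum_pr_p\cdot v(p)$. Let $L_p=\{\mu\mathbf n(p)\mid\mu\ge0\}$ for $p\in\mathcal N^\bullet(\bar u)$, and $L_p=\{0\}$ otherwise. Fix any lower bound $\alpha>0$ for the smallest eigenvalue of the stiffness matrix, so that

$$\alpha|v|_{\ell^2}^2\le\|v\|^2,\qquad |v|_{\ell^2}^2=\sum_p|v(p)|^2 .$$

For example, $\alpha=ch^d$ is admissible. By (2), we always have $\alpha\lesssim1$. The *critical set* of $\bar u$ is

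$$\mathcal C=\{q\in\mathcal N_\Gamma\mid g(q)-\bar u(q)\cdot\mathbf n(q)\le R\},\qquad R=\frac2\alpha\Big(\sum_p\operatorname{dist}(r_p,L_p)^2\Big)^{1/2}. \tag{10}$$

**Lemma 3.** *Let $u\in\mathcal K_J$ and $\bar u=\mathcal M_J(u)$, and let $\mathcal C$ be given by (10). Then every $x\in\mathcal K_{\mathcal C}$ with $\mathcal J(x)\le\mathcal J(\bar u)$ belongs to $\mathcal K_J$. Moreover, $\mathcal N^\bullet(u_J)\subset\mathcal C$, with equality if $2R<g_*$, and $R\lesssim\alpha^{-1}\Delta(u)^{1/2}$.*

*Proof.* Let $v=x-\bar u$. As $\mathcal N^\bullet(\bar u)\subset\mathcal C$, we have $l\cdot v(p)\le0$ for all $l\in L_p$. Therefore

$$\tfrac\alpha2|v|_{\ell^2}^2\le\tfrac12\|v\|^2\le r(\bar u;v)\le\tfrac\alpha2R\,|v|_{\ell^2},$$

which gives $|v|_{\ell^2}\le R$. The gaps of $\bar u$ outside $\mathcal C$ exceed $R$, so $x\in\mathcal K_J$. Taking $x=u_J$, we see that the gaps of $\bar u$ and $u_J$ differ by at most $R$ at each node. This proves the assertions on $\mathcal N^\bullet(u_J)$.

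Just after the correction of $\mathcal M_J$ at $p$, the nodal residual lies in $L_p$. Later corrections $c_{p'}$ change it by at most $C\sum\|c_{p'}\|$, where the sum is over the neighbors of $p$. Hence $\sum_p\operatorname{dist}(r_p,L_p)^2\lesssim\sum_p\|c_p\|^2\le2\Delta(u)$ by (1). $\square$

## 4 A uniformly convergent monotone multigrid method

By Lemma 1, truncation increases the energy on level $k$ by a factor of at most $C2^{J-k}$. We compensate for this by visiting level $k$ more often. Let $K$ be the largest integer with $3^{J-K}\ge2^J$. Then $0\le K<J$ and

$$2^J\le3^{J-K}<3\cdot2^J. \tag{11}$$

**Algorithm 1.** Given $u^\nu\in\mathcal K_J$, compute $\bar u^\nu=\mathcal M_J(u^\nu)$ and its critical set $\mathcal C=\mathcal C^\nu$. Set $u^{\nu+1}=\mathrm{MG}_J(\bar u^\nu)$, where $\mathrm{MG}_k(x)$ consists of the following steps, starting from $x$.

1. Perform a sweep on level $k$.
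2. If $k=K$, perform a contact sweep.
3. If $k>0$, apply $\mathrm{MG}_{k-1}$ three times.
4. Perform a sweep on level $k$ in reverse order, with result $y$.
5. Return the minimizer of $\mathcal J$ on the segment $[x,y]$.

No step increases the energy, and all intermediate iterates lie in $\mathcal K_{\mathcal C}$. By Lemma 3 they lie in $\mathcal K_J$. An inadmissible initial iterate is made admissible by one application of $\mathcal M_J$.

**Lemma 4.** *We have $\Delta(u^{\nu+1})\lesssim\delta$, where $\delta=\mathcal J(\bar u^\nu)-\mathcal J(u^{\nu+1})$.*

*Proof.* The *stages* of a call of $\mathrm{MG}_k$ are the at most six sweeps and recursive calls in steps 1–4. Their energy decreases are nonnegative and add up to at most the decrease of the call. Each stage moves the iterate by at most $C$ times the square root of its own decrease. For sweeps this is Lemma 2. For recursive calls it follows from step 5 and (1).

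We select one call on each level. On level $J$ there is only one. Among the three recursive calls of the selected call on level $k$, we select one with the smallest decrease. The decrease $\delta_k$ of the selected call on level $k$ then satisfies

$$\delta_k\le3^{k-J}\delta .$$

Let $x_k$ be the iterate after step 1 of this call. Let $z$ be the iterate after the contact sweep of the selected call on level $K$. By the preceding paragraph, $\|x_k-x_{k-1}\|\lesssim\delta_k^{1/2}$ and $\|z-x_K\|\lesssim\delta_K^{1/2}$. Summing a geometric series, we obtain

$$\|z-x_k\|+\delta_k^{1/2}\lesssim\theta_k\delta^{1/2},\qquad\theta_k^2=3^{\max\{k,K\}-J}. \tag{12}$$

Now let $e=u_J-z$ and $w_k=(Q_k-Q_{k-1})e$, so that

$$e=Ze+\sum_{k=0}^JTw_k .$$

Lemma 1 and (3) give $\|Tw_k\|\lesssim|w_k|_k\lesssim2^{(J-k)/2}\|e\|$. From (8) and (12) we get

$$r(z;Tw_k)=r(x_k;Tw_k)+a(x_k-z,Tw_k)\lesssim\theta_k2^{(J-k)/2}\,\delta^{1/2}\|e\| .$$

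We have $\theta_k^22^{J-k}=(2/3)^{J-k}$ for $k\ge K$. By (11), $\theta_k^22^{J-k}\le2^{-k}$ for $k<K$. The sum of these estimates over $k$ is therefore bounded by $C\delta^{1/2}\|e\|$.

For the normal part, (9), (6), the trace theorem and (11) yield

$$r(z;Ze)\lesssim\delta_K^{1/2}\,2^{J/2}\|e\|\le\delta^{1/2}\|e\| .$$

Since the energy never increases, we conclude that

$$\Delta(u^{\nu+1})\le\Delta(z)=r(z;e)-\tfrac12\|e\|^2\le C\delta^{1/2}\|e\|-\tfrac12\|e\|^2\le\tfrac12C^2\delta.\qquad\square$$

To describe the limiting iteration, let $G_k:\mathcal S^\circ\to\mathcal S^\circ$ be the error propagation of a sweep on level $k$. It is the product of the $a$-orthogonal projections onto the complements of the spaces $V_p^{(k)}$. The reverse sweep gives the $a$-adjoint $G_k^*$. The linear symmetric cycle of index $\gamma\in\mathbb N$ for the splitting (4) has the error propagation $E_J$ defined by

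$$E_{-1}=I,\qquad E_k=G_k^*E_{k-1}^\gamma G_k. \tag{13}$$

By induction, each $E_k$ is selfadjoint with $0\le E_k\le I$.

We can now state our main result.

**Theorem 1.** *There are constants $\rho<1$ and $c>0$, depending only on $\Omega$, $\Gamma_D$, $\mathcal T_0$, the shape regularity and the bounds for Hooke's tensor, with the following property. For all $J$, $f$, $g$, $\mathcal N_\Gamma$, all unit vectors $\mathbf n(q)$ and all $u^0\in\mathcal K_J$, Algorithm 1 satisfies:*

*(i) The iterates are admissible, and for all $\nu\ge0$*

$$\Delta(u^{\nu+1})\le\rho\,\Delta(u^\nu),\qquad\|u^\nu-u_J\|^2\le2\rho^\nu\Delta(u^0).$$

*(ii) $\mathcal C^\nu\supset\mathcal N^\bullet(u_J)$ for all $\nu$, with equality as soon as $\rho^\nu\Delta(u^0)\le c(\alpha g_*)^2$.*

*(iii) Assume that the problem is non-degenerate and that $\rho^{\nu_0}\Delta(u^0)\le c\min\{\alpha g_*,\mu_*\}^2$. Then for $\nu>\nu_0$ we have $\mathcal N^\bullet(u^\nu)=\mathcal N^\bullet(u_J)$, and the method is the linear subspace correction*

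$$u^{\nu+1}-u_J=E_JG_J(u^\nu-u_J)$$

*for the splitting (4) with $\mathcal C=\mathcal N^\bullet(u_J)$ and $\gamma=3$.*

*(iv) One iteration step requires $\mathcal O(n_J)$ arithmetic operations.*

*Proof.* Lemma 4 gives $\Delta(u^{\nu+1})\le C(\Delta(u^\nu)-\Delta(u^{\nu+1}))$. This is (i) with $\rho=C/(1+C)$. Assertion (ii) follows from (i) and Lemma 3. Assertion (iv) is proved in Sect. 5.

For (iii), let $x$ be any intermediate iterate of a step $\nu\ge\nu_0$. Then $\|x-u_J\|^2\le2\Delta(u^{\nu_0})$. Recall that $\alpha\lesssim1$ and $\|\lambda_q^{(J)}\mathbf n(q)\|\lesssim1$. For small enough $c$ we obtain

$$|x-u_J|_{\ell^2}<g_*,\qquad r\big(x;\lambda_q^{(J)}\mathbf n(q)\big)>0\quad\forall q\in\mathcal N^\bullet(u_J).$$

By the first inequality, no constraint outside $\mathcal N^\bullet(u_J)$ is active. By the second, every correction of $\mathcal M_J$ or of a contact sweep at $q\in\mathcal N^\bullet(u_J)$ ends on the obstacle, for otherwise this residual would vanish.

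Consequently $\bar u^{\nu_0}\in u_J+\mathcal S^\circ$, and all later iterates stay in this affine space. On it we have $\Delta(x)=\frac12\|x-u_J\|^2$, the contact sweeps have no effect, and $\mathcal M_J$ coincides with a sweep on level $J$.

Assume inductively that $\mathrm{MG}_{k-1}$ has the error propagation $E_{k-1}$. Then steps 1–4 of $\mathrm{MG}_k$ map an error $e$ to $E_ke$. Since $0\le E_k\le I$, the function $t\mapsto\|e-t(I-E_k)e\|$ is nonincreasing on $[0,1]$. Thus step 5 returns $y$, and $\mathrm{MG}_k$ has the error propagation $E_k$. $\square$

The number $\alpha$ does not affect the bound $\rho$. If no such number is available, one may take $\mathcal C=\mathcal N_\Gamma$ in every step. Assertions (i) and (iv) then hold with the same proofs.

## 5 Implementation

Let $\mathbf A^{(k)}$ be the stiffness matrix of the functions $T(\lambda_p^{(k)}\mathbf E^i)$, where $\mathbf E^i$ are the cartesian unit vectors. Let $\mathbf B^{(k)}$ be the matrix coupling these functions with $\lambda_q^{(J)}\mathbf n(q)$, $q\in\mathcal C$. Since $T$ is linear,

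$$\mathbf A^{(k-1)}=\mathbf P^\top\mathbf A^{(k)}\mathbf P,\qquad\mathbf B^{(k-1)}=\mathbf B^{(k)}\mathbf P,$$

with the canonical prolongation $\mathbf P$. The matrix $\mathbf A^{(k)}$ has the usual sparsity, and each of the $\#\mathcal C$ rows of $\mathbf B^{(k)}$ has boundedly many nonzero entries. As $\#\mathcal C\lesssim2^{(d-1)J}$, the smoothing step, the critical set and all these matrices cost $\mathcal O(n_J+J\#\mathcal C)=\mathcal O(n_J)$. Singular diagonal blocks are treated by their pseudo-inverses, which does not change the corrections.

A call on level $k\ge K$ stores its correction as $Tw+y$, with $w\in\mathcal S_k$ and $y\in Z\mathcal S_J$. It needs only the residual on the generating functions of these two parts and the current gaps on $\mathcal C$. Its sweeps, residual updates, transfers and step 5 therefore cost $\mathcal O(n_k+\#\mathcal C)$, not counting the recursive calls.

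A call on level $k<K$ involves only $Tw$ and costs $\mathcal O(n_k)$. The residual in the normal directions is updated on return to level $K$.

There are $3^{J-k}$ calls on level $k$. By (11) and $3<2^d$, the total work is bounded by a multiple of

$$\sum_{k=0}^J3^{J-k}2^{dk}+\#\mathcal C\sum_{k=K}^J3^{J-k}\lesssim2^{dJ}+2^{(d-1)J}2^J\lesssim n_J .$$

This proves Theorem 1 (iv).

## 6 Asymptotic rates of the truncated V-cycle

We return to the unmodified method [10, Algorithm 1]. For a non-degenerate problem, [10, Theorem 3] shows that its error propagation is eventually

$$F=G_0G_1\cdots G_J\qquad\text{on }\mathcal S^\circ,\qquad\mathcal C=\mathcal N^\bullet(u_J).$$

We call $\|F\|$ its *asymptotic contraction number*. For $\gamma=1$ we have $E_J=F^*F$, so $\|F\|^2$ is also the spectral radius of the symmetric V-cycle.

Every subset $\mathcal C$ of $\mathcal N_\Gamma$ arises in this way. Indeed, take $g=0$ on $\mathcal C$, $g=1$ elsewhere, and $f(v)=\sum_{q\in\mathcal C}v(q)\cdot\mathbf n(q)$ on $\mathcal S_J$.

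The next lemma is a recursive estimate of the kind underlying the Xu–Zikatanov identity [18, 20].

**Lemma 5.** *Assume that for each $v\in\mathcal S^\circ$ there are $v_k\in\mathcal S_k$ with $v_J=v$, $v_{-1}=0$ and*

$$\sum_{k=0}^J\gamma^{k-J}\big(\|Tv_k\|^2+|v_k-v_{k-1}|_k^2\big)\le\Lambda\|v\|^2. \tag{14}$$

*Then $\|E_J\|\le1-c/\Lambda$.*

*Proof.* For selfadjoint $0\le E\le I$ on $\mathcal S^\circ$ let

$$N(E;v)=\sup_{e\in\mathcal S^\circ}\big\{2a(e,v)-a((I-E)e,e)\big\}-\|v\|^2=\sum_i\frac{t_i}{1-t_i}\,\beta_i^2 .$$

Here $t_i$ are the eigenvalues of $E$, the $\beta_i$ are the coordinates of $v$ in an orthonormal eigenbasis, and $\infty\cdot0=0$. From $1-t^\gamma\ge\gamma t^{\gamma-1}(1-t)$ we get $N(E^\gamma;v)\le N(E;v)/\gamma$.

Let $e\in\mathcal S^\circ$, $e'=G_ke$ and $\delta=\|e\|^2-\|e'\|^2$. By (13),

$$a((I-E_k)e,e)=\delta+a((I-E_{k-1}^\gamma)e',e').$$

Lemma 2 with $f=0$ gives

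$$\begin{aligned}2a(e,Tv_k)&=2a(e',Tv_{k-1})+2a(e',T(v_k-v_{k-1}))+2a(e-e',Tv_k)\\&\le a((I-E_{k-1}^\gamma)e',e')+N(E_{k-1}^\gamma;Tv_{k-1})+\|Tv_{k-1}\|^2\\&\qquad+\delta+C\big(|v_k-v_{k-1}|_k^2+\|Tv_k\|^2\big).\end{aligned}$$

By (7), $\|Tv_{k-1}\|\lesssim\|Tv_k\|+|v_k-v_{k-1}|_k$. Hence

$$N(E_k;Tv_k)\le\gamma^{-1}N(E_{k-1};Tv_{k-1})+C\big(\|Tv_k\|^2+|v_k-v_{k-1}|_k^2\big).$$

As $N(E_{-1};0)=0$, we obtain $N(E_J;v)\le C\Lambda\|v\|^2$. Choosing $v$ as an eigenvector for the largest eigenvalue, and noting that $\Lambda\ge1$, completes the proof. $\square$

**Theorem 2.** *Let $\mathcal C\subset\mathcal N_\Gamma$ be arbitrary.*

*(i) For arbitrary normals, $\|F\|\le1-ch^{1/2}$.*

*(ii) If $|\mathbf n(q)-\mathbf n(q')|\le L|q-q'|$ on $\mathcal C$, then $\|F\|\le1-c(1+L^2)^{-1}h^{1/3}$.*

*(iii) For arbitrary normals, the linear symmetric cycles with $\gamma\ge2$ satisfy $\|E_J\|\le1-c$.*

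*Proof.* Let $v\in\mathcal S^\circ$ and $y_k=Q_kv$. For (i) and (ii) we take $\gamma=1$ and $v_k=y_k-z_k$, with $z_J=0$ and $z_k\in\mathcal S_k$ chosen below. By Lemma 1, (3) and $m_J(v)=0$, the left-hand side of (14) is bounded by a multiple of

$$(J+1)\|v\|^2+\sum_{k<J}X_k,\qquad X_k=h_k^{-2}\|z_k\|_0^2+m_k(v_k).$$

Fix a threshold $h_*\in[h,1]$.

*Levels with $h_k>h_*$.* Let $z_k$ agree with $y_k$ at the boundary nodes and vanish at all other nodes. Then $m_k(v_k)=0$. By (2), (3) and the trace theorem,

$$X_k\lesssim h_k^{-1}\|y_k\|_{0,\partial\Omega}^2\lesssim h_k^{-1}\|v\|^2. \tag{15}$$

*Levels with $h_k\le h_*$.* For $p\in\mathcal N_k$ with $\kappa_p>0$, let $\omega_p=\operatorname{supp}\lambda_p^{(k)}$ and

$$D_p^2=\kappa_p^{-1}h^{d-2}\sum_{q\in\mathcal C}\lambda_p^{(k)}(q)|y_k(p)-v(q)|^2,\qquad\eta_p^2=\|\nabla v\|_{0,\omega_p}^2+h_k^{-2}\|v-y_k(p)\|_{0,\omega_p}^2 .$$

By (3), $\sum_p\eta_p^2\lesssim\|v\|^2$. We apply the Cauchy–Schwarz inequality, the equivalence of discrete and continuous $L^4$ norms on the fine faces, and the scaled trace embedding $H^1(t)\subset L^4(\partial t)$ for $t\in\mathcal T_k$, which holds for $d\le3$. This gives

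$$\kappa_p^{1/2}D_p^2\lesssim h^{-1/2}\|v-y_k(p)\|_{L^4(\omega_p\cap\partial\Omega)}^2\lesssim h^{-1/2}h_k^{(3-d)/2}\eta_p^2. \tag{16}$$

For (i), put $z_k=0$. Since $v(q)\cdot\mathbf n(q)=0$ on $\mathcal C$, (5) and (16) yield

$$X_k\le\sum_p\kappa_pD_p^2\lesssim(h_k/h)\|v\|^2 .$$

Together with (15) and $h_*=h^{1/2}$, this gives $\Lambda\lesssim h^{-1/2}$.

For (ii), choose $q_p\in\mathcal C$ with $\lambda_p^{(k)}(q_p)>0$ and $|y_k(p)-v(q_p)|\le D_p$. Then $s_p=y_k(p)\cdot\mathbf n(q_p)$ satisfies $|s_p|\le D_p$. Put $z_k(p)=s_p\mathbf n(q_p)$ if $\kappa_p>h_k^{d-2}$, and $z_k(p)=0$ at all other nodes. The Lipschitz condition and $|v_k(p)|\le|y_k(p)|$ imply

$$X_k\lesssim\sum_p\min\{\kappa_p,h_k^{d-2}\}D_p^2+L^2h_k^2\sum_p\kappa_p|y_k(p)|^2 .$$

In the first sum we bound the minimum by $\kappa_p^{1/2}h_k^{(d-2)/2}$ and use (16). In the second we use (5), (2) and the trace theorem. We obtain

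$$X_k\lesssim\big((h_k/h)^{1/2}+L^2h_k^2/h\big)\|v\|^2 .$$

Together with (15) and $h_*=h^{1/3}$, this gives $\Lambda\lesssim(1+L^2)h^{-1/3}$. Assertions (i) and (ii) now follow from Lemma 5 and $\|F\|^2=\|E_J\|$.

For (iii), take $v_k=y_k$ and $b_k=h_k^{-1}\|y_k-y_{k-1}\|_0$. Lemma 1 gives $|y_k-y_{k-1}|_k^2\lesssim2^{J-k}b_k^2$. Since $Zv=0$, it also gives

$$\|Ty_k\|\le\|y_k\|+\|Z(v-y_k)\|\lesssim\|v\|+2^{(J-k)/2}\sum_{j>k}2^{(k-j)/2}b_j .$$

Young's convolution inequality and (3) yield $\Lambda\lesssim1$. $\square$

## 7 A lower bound for varying normals

It was observed in [10] that varying normals can give coarse grid functions a large energy, and the spaces $V_p^{(k)}$ were designed to counteract this. We show that they do so only in part. A tangential function on level $k$ is still changed by $\mathcal O(h_k)$ within a boundary layer of width $h$. The energy of this change dominates once $h_k^3>h$.

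**Theorem 3.** *Let $\Gamma_*$ be an open segment or disc in the interior of a boundary face of $\mathcal T_0$ outside $\Gamma_D$. Let $\mathbf n$ be a non-constant Lipschitz field of unit vectors on $\Gamma_*$. Assume that $\mathcal C$ contains all nodes of $\mathcal N_J\cap\Gamma_*$, with normals given by this field.*

*Let $\tilde F$ be the error propagation of any sequence of exact subspace corrections that uses each $V_p^{(k)}$ at most $s\ge1$ times, and possibly exact solves on $T\mathcal S_0$. Then*

$$\|\tilde F\|\ge1-Csh^{1/3},$$

*where $C$ also depends on $\Gamma_*$ and on the field $\mathbf n$, but not on $J$. In particular, if the Lipschitz condition of Theorem 2 (ii) holds as well, with $L$ independent of $J$, then*

$$1-\|F\|\simeq h^{1/3}.$$

*Proof.* Constants in this proof may depend on $\Gamma_*$ and $\mathbf n$. By enlarging $C$, we may assume that $J$ is large.

*Step 1: a tangential load.* There is a direction $\tau$ parallel to $\Gamma_*$ such that $\mathbf t=\partial_\tau\mathbf n$ is not zero almost everywhere. The field $\mathbf t$ is bounded, and $\mathbf t\cdot\mathbf n=0$ almost everywhere.

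Choose $1+\dim\mathcal S_0$ Lebesgue points of $\mathbf t$ at which $\mathbf t\ne0$. Around them choose smooth bump functions $\varphi_i$ on $\mathbb R^d$ with small disjoint supports that meet $\partial\Omega$ only inside $\Gamma_*$. Choose $\zeta_i\in\mathbb R^d$ with $\int_{\Gamma_*}\varphi_i^2\,\zeta_i\cdot\mathbf t=1$. Extend $\mathbf n$ constantly in the direction orthogonal to the face. For a unit vector $\beta$ put

$$\varphi=\sum_i\beta_i\varphi_i,\qquad\ell(v)=\int_{\Gamma_*}\varphi\,v\cdot\mathbf t,\qquad\psi=\sum_i\beta_i\varphi_i\big(\zeta_i-(\zeta_i\cdot\mathbf n)\mathbf n\big).$$

By counting dimensions, we can choose $\beta$ such that $\ell$ vanishes on $T\mathcal S_0$.

The function $\psi$ is Lipschitz, uniformly in $\beta$, and $\ell(\psi)=1$. Its nodal interpolant $\psi_J$ lies in $\mathcal S^\circ$ and satisfies $\|\psi_J\|\lesssim1$ and $\ell(\psi_J)\ge\frac12$. Hence the solution $e\in\mathcal S^\circ$ of

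$$a(e,v)=\ell(v)\qquad\forall v\in\mathcal S^\circ$$

satisfies $\|e\|\gtrsim1$.

*Step 2: the load on each level.* We estimate

$$\sigma_k=\sum_{p\in\mathcal N_k}\ \sup_{0\ne v\in V_p^{(k)}}\frac{\ell(v)^2}{\|v\|^2}.$$

Only the $\mathcal O(h_k^{1-d})$ boundary nodes contribute. Each $v\in V_p^{(k)}$ vanishes on the faces of $\mathcal T_k$ opposite to $p$. The scaled Friedrichs and trace inequalities therefore give $\ell(v)^2\lesssim h_k^{d-1}\|v\|_{0,\partial\Omega}^2\lesssim h_k^d\|v\|^2$. Thus

$$\sigma_k\lesssim h_k. \tag{17}$$

Now let $h_k\ge h^{1/3}$. Write $\lambda=\lambda_p^{(k)}$, $w=\lambda\xi$ and $v=Tw$. The function $Zw$ is supported in a strip of width $Ch$ along $\partial\Omega$. For large $J$, this strip covers at most half of any element of $\mathcal T_k$. Outside the strip we have $v=w$, so that

$$h_k^{d-2}|\xi|^2\lesssim\|v\|^2,\qquad\|Zw\|\le\|w\|+\|v\|\lesssim\|v\|. \tag{18}$$

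Let $\Sigma=\Gamma_*\cap\operatorname{supp}\varphi\cap\operatorname{supp}\lambda$. Integration across the strip gives $\|Zw\|_{0,\Sigma}^2\lesssim h\|v\|^2$. Put $\chi=\xi\cdot\mathbf n$. As $\mathbf n$ is Lipschitz and $\lambda$ is linear on each fine face, we have $Zw=\lambda\chi\mathbf n+\mathcal O(h|\xi|)$ on $\Sigma$. With (18), it follows that

$$\int_\Sigma\big(|Zw|+\lambda|\chi|\big)\lesssim h^{1/2}h_k^{(d-1)/2}\|v\|. \tag{19}$$

We have $\ell(w)=\int_{\Gamma_*}\varphi\lambda\,\partial_\tau\chi$. Let $\theta=(h/h_k^3)^{1/4}\le1$. We split $\lambda=\min\{\lambda,\theta\}+(\lambda-\theta)_+$ and integrate the second part by parts. The derivative of $\varphi(\lambda-\theta)_+$ is $\mathcal O(h_k^{-1})$ and vanishes almost everywhere on $\{\lambda\le\theta\}$. Hence, by (18) and (19),

$$|\ell(v)|\le|\ell(w)|+|\ell(Zw)|\lesssim\theta h_k^{d-1}|\xi|+\frac1{\theta h_k}\int_\Sigma\big(|Zw|+\lambda|\chi|\big)\lesssim h^{1/4}h_k^{d/2-3/4}\|v\| .$$

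This shows that

$$\sigma_k\lesssim(h/h_k)^{1/2}\qquad\text{for }h_k\ge h^{1/3}. \tag{20}$$

Using (17) for $h_k<h^{1/3}$ and (20) otherwise, we obtain $\sum_k\sigma_k\lesssim h^{1/3}$.

*Step 3: the multiplicative iteration.* We compare with the additive method (cf. [7]). Let $c_i$ be the successive corrections applied to $e$, so that $\tilde Fe=e-\sum_ic_i$. By orthogonality,

$$\delta:=\|e\|^2-\|\tilde Fe\|^2=\sum_i\|c_i\|^2 .$$

Corrections in $T\mathcal S_0$ are annihilated by $\ell$. Therefore

$$\delta=2a\Big(e,\sum_ic_i\Big)-\Big\|\sum_ic_i\Big\|^2\le2\sum_i\ell(c_i)\le2\Big(s\sum_k\sigma_k\Big)^{1/2}\delta^{1/2}.$$

Thus $\delta\lesssim sh^{1/3}\lesssim sh^{1/3}\|e\|^2$, and $\|\tilde F\|\ge\|\tilde F\|^2\ge1-Csh^{1/3}$. The last assertion follows by combining this with Theorem 2 (ii). $\square$

Theorem 3 covers any fixed number of pre- and post-smoothing steps. It also covers the fully truncated variant of [10], which has the same limiting iteration. There is no conflict with the computations in [10], where the example with varying normals used five refinements and eight smoothing steps per level. The deterioration is slow, but it rules out a mesh-independent bound for the V-cycle, while Theorem 1 provides one for Algorithm 1 from every admissible initial iterate.
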